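# Transformers Learn Compositional Reasoning on Trees Without Labels

Claude

*Autonomous unpublished manuscript*

## Abstract

Guarantees for learning Chain-of-Thought (CoT) reasoning from scratch rely on correct intermediate steps or correct answers. We show that the calibrated tree transformer of Anonymous (2027) needs neither. Training each step to output *some* symbol teaches it, from uniform attention, to output the *correct* symbol. The reason is a conservation law: the likelihood ratios of all correct attention choices multiply to the reciprocal of the root's probability of being non-null. This law gives polynomial-time convergence for every tree shape that contains null witnesses, at any depth and for any node functions. After padding, it covers every distribution on bounded trees. An online variant has a guarantee for every data sequence and initialization. Labels can even prevent learning. On a 14-node task that the label-free rule solves, supervised gradient descent sends the attention on the correct children to zero at every learning rate.

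## 1 Introduction

A transformer that evaluates an expression tree must find each node's operands and operation among many tokens. Anonymous (2027) isolates this routing problem in a model with trainable attention and a fixed semantic module, and trains the model against the true value of every internal node. Gradient descent is shown to converge if a positivity condition, the *drive floor*, holds. The condition is verified for two families of tasks on the binary tree with seven nodes.

In that model a step can fail to produce anything. Reading an unwritten node returns null, and null propagates upward. Anonymous (2027) uses such reads, called *null witnesses*, to prove generalization. However, a null output can be recognized without knowing the answer. This suggests a question:

**(Q1)** Can the model learn the correct computation merely by trying to avoid null outputs?

There is a clear obstacle. Early in training, internal nodes are often null and leaves never are. A high node therefore does better by reading an unrelated leaf than by reading its own child. If this obstacle can be overcome, a second question follows:

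**(Q2)** Can training without labels succeed where training with correct labels fails?

Both answers are yes. Our contributions are the following.

- *A conservation law.* On every tree and at every parameter value, the gains from correct reads outweigh the losses on a logarithmic scale (Theorem 1).
- *Learning without labels.* One minibatch step ranks the correct sources first, even in logarithmic embedding dimension (Theorem 2). Small population steps converge without a drive floor, and each head's asymptotic speed is proportional to its number of null witnesses (Theorem 3). An online rule handles arbitrary data sequences, initializations and full-rank dictionaries (Theorem 4).
- *Failure with labels.* Adding correct labels can destroy convergence, so the drive floor cannot be dropped from the supervised theorem. Backpropagating through earlier steps, or scoring only the root, can also destroy it (Theorem 5).

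### 1.1 Related Works

**Training dynamics of CoT.** The architecture, null witnesses, reduction to margins and test-error estimate that we use are due to Anonymous (2027). Other guarantees use supervised traces (Kim & Suzuki, 2025; Yang et al., 2025; Ma & Sojoudi, 2026) or rewards for correct answers (Ran-Milo et al., 2026). The self-training of Y. Huang et al. (2025) starts from a supervised model. To our knowledge, ours is the first guarantee for learning CoT routing from zero with no correctness signal at any stage.

**Label-free training.** A. Huang et al. (2025) and He et al. (2026) explain self-improvement as a sharpening of the initial model's preferences. Our initial attention has no preferences. Shao et al. (2025) observe gains from format rewards in pretrained models. The closest objective is that of Wang et al. (2021), who train semi-supervised parsers on the likelihood that a program executes and note that this reward admits spurious programs. Null candidates also resemble partial or complementary labels (Cour et al., 2011; Ishida et al., 2017). Here, however, the feedback depends on the learner's earlier steps and can rank the correct choice below wrong ones.

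**Proof techniques.** Our identity is a multiplicative relative of the performance difference lemma (Kakade & Langford, 2002). The online update and its potential come from Soft-Bayes (Orseau et al., 2017) and prediction with specialists (Freund et al., 1997). The new observation is that the heads' total log-loss regret against the correct routing equals the root's negative log survival probability. One-step analyses of CoT appear in Kim & Suzuki (2025).

**Notations.** Logarithms are natural, $\mathbf e_y$ is a standard basis vector, and $R=I_M-\mathbf 1\mathbf 1^\top/M$.

## 2 Problem Setup and Transformer Architecture

We recall the canonical model of Anonymous (2027). An instance is an ordered tree whose root $o$ is internal. Leaves hold symbols from a finite alphabet and have height and arity zero. An internal node $n$ has arity $a_n\le r-1$, children $c_1(n),\dots,c_{a_n}(n)$, and height $\operatorname{ht}(n)=1+\max_h\operatorname{ht}(c_h(n))$. It carries a function $f_n$ from a finite dictionary. Its true value is $y_n=f_n(y_{c_1(n)},\dots,y_{c_{a_n}(n)})$.

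### 2.1 Embedding Construction

Nodes have distinct identities $\iota(n)\in[M]$, embedded as columns of $B=[b_1,\dots,b_M]$. There are $r$ heads, each with a pool of candidates.

- For a child head $h<r$, the pool consists of the nodes that are an $h$-th child. A candidate's key is its parent's identity.
- For the function head $h=r$, the pool consists of all nodes. A candidate's key is its own identity.

Training pools may optionally be *padded* with blanks. A blank has zero content and its own fresh identity as key. The original model has no blanks.

A *shape* is a tree together with its blanks. Throughout, $N\ge2$ bounds all training pool sizes, and hence the number of nodes.

### 2.2 Transformer Architecture and Iterative CoT Process

A *read* is a pair $\sigma=(n,h)$ with $n$ internal and either $h\le a_n$ or $h=r$. Its correct source $c(\sigma)$ is $c_h(n)$ or $n$, respectively. Keys in a pool are distinct, and $c(\sigma)$ has key $\iota(n)$. Let $\mathcal R_h$ be the reads of head $h$, and let $\mathcal R(n)$ be the reads in the subtree of $n$. There are at most $N$ reads per head and at most $2N$ in total.

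The parameters are matrices $\theta=(B^1,\dots,B^r)$, with score tables $Z^h=B^\top B^hB$. The read $\sigma=(n,h)$ gives candidate $v$ the softmax weight
$$s_{v,\sigma}\propto\exp Z^h_{\operatorname{key}(v),\iota(n)}.$$
We write $p_\sigma=s_{c(\sigma),\sigma}$ for the correct weight and $g^h_{jk}=Z^h_{kk}-Z^h_{jk}$ for the score gaps.

Leaves start with state $z_n=\mathbf e_{y_n}$, and internal nodes start with state zero. Step $i$ writes all nodes of height $i$, reading only earlier states. At node $n$, head $h<r$ averages the states in its pool into $\bar z_h$. Head $r$ averages one-hot function codes, which are zero at leaves, into $\bar f$. The new state is
$$z_n(y)=\sum_{f\text{ of arity }a_n}\bar f(f)\sum_{x:\,f(x)=y}\ \prod_{h\le a_n}\bar z_h(x_h).\tag{1}$$
The *mass* $m_n=\|z_n\|_1\le1$ is the probability that the step survives, meaning that it returns a symbol rather than null.

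## 3 A Conservation Law for Survival

A candidate $v$ is *null for* $\sigma=(n,h)$ in three cases: it is a blank; $h<r$ and $\operatorname{ht}(v)\ge\operatorname{ht}(n)$; or $h=r$ and $a_v\ne a_n$. Put $\mu_{v,\sigma}=0$ for a null candidate. Otherwise put $\mu_{v,\sigma}=m_v$ if $h<r$, and $\mu_{v,\sigma}=1$ if $h=r$. Summing (1) over $y$ gives
$$m_n=\prod_{\sigma\text{ at }n}u_\sigma,\qquad u_\sigma=\sum_v s_{v,\sigma}\mu_{v,\sigma}.\tag{2}$$
Masses therefore do not depend on the symbols or truth tables. Keeping only correct sources in (1) gives, by induction,
$$m_n\ge z_n(y_n)\ge\prod_{\sigma\in\mathcal R(n)}p_\sigma>0.\tag{3}$$

Write $\mu_\sigma=\mu_{c(\sigma),\sigma}$, and define
$$\rho_\sigma=\mu_\sigma/u_\sigma\in(0,1/p_\sigma].$$
Conditioning on survival of the step multiplies the probability of the correct choice by $\rho_\sigma$. The obstacle of Section 1 is that some of these ratios are below one.

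**Theorem 1 (Conservation law).** *For all parameters, every instance and every internal node $n$,*
$$\prod_{\sigma\in\mathcal R(n)}\rho_\sigma=\frac1{m_n}.$$
*Let $L=\max_n\log(1/m_n)$. For every convex $\psi:\mathbb R\to[0,\infty)$ with $\psi(0)=0$,*
$$\sum_\sigma\log\rho_\sigma\ge0,\qquad \sum_\sigma\psi(\log\rho_\sigma)\ge2N\,\psi\!\left(\frac L{2N}\right).\tag{4}$$

The proof is in Appendix A. A child can look unattractive only because reads within its subtree lose mass, and those reads have a matching incentive to improve.

## 4 Training Dynamics and Convergence Analysis

### 4.1 Training Process

Draw a shape, symbols and functions from any law. Assign identities to nodes and blanks by an independent uniform injection.

Let $\mathcal A$ be the set of heads that are read with at least two candidates on some supported shape. A *null witness* is a read together with a candidate that is null for it. Let $W_h$ be the expected number of witnesses of head $h$, and put $W=\min_{h\in\mathcal A}W_h$. Having a blank in every pool guarantees $W>0$.

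We train on the *survival loss* $-\sum_n\log m_n$. It is what remains of the cross-entropy
$$-\log z_n(y_n)=-\log m_n-\log\big(z_n(y_n)/m_n\big)$$
when the term containing the label is deleted.

We use the *stepwise gradient* $\bar\nabla$, which treats earlier states as constants, just as earlier tokens are treated in self-training:
$$\theta_{t+1}=\theta_t+\eta\,\mathbb E\,\bar\nabla\sum_n\log m_n,\qquad\theta_0=0.\tag{5}$$
By (2), the stepwise derivative with respect to the logit of $v$ in read $\sigma$ is $\tilde s_{v,\sigma}-s_{v,\sigma}$. Here $\tilde s_{v,\sigma}=s_{v,\sigma}\mu_{v,\sigma}/u_\sigma$ is the attention conditioned on survival.

If $Z^h=d_hR$ for all $h$, every off-diagonal gap of head $h$ equals the *margin* $d_h$. We then define the *drive*
$$\Lambda_h(d)=\mathbb E\sum_{\sigma\in\mathcal R_h}p_\sigma(\rho_\sigma-1).\tag{6}$$

### 4.2 Theoretical Results

Let $\Sigma_B=BRB^\top/(M-1)$ and $\Lambda_0=\min_{h\in\mathcal A}\Lambda_h(0)$.

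**Theorem 2 (The first step).** *For every law, $\Lambda_h(0)\ge0$, with equality exactly when $W_h=0$. If every pool is at least half blank, then $\Lambda_h(0)\ge\frac12\Pr(\mathcal R_h\neq\emptyset)$.*

*Suppose that $W>0$, that all $\|b_k\|\le1$, and that $\kappa:=\min_{j\ne k}(b_k-b_j)^\top\Sigma_Bb_k>0$. Take one step of (5), averaging over*
$$K\ge\frac{128N^2}{\Lambda_0^2\kappa^2}\log\frac{rM^2}{\delta}$$
*independent instances. With probability at least $1-\delta$, we have $g^h_{jk}\ge\eta\Lambda_0\kappa/2$ for all $h\in\mathcal A$ and $j\ne k$.*

The proof is in Appendix B. The normalized hypercube in dimension $D=\log_2M$ has $\kappa\ge2/D^2$, so logarithmic dimension suffices for this step.

For repeated steps we use the equicorrelated dictionaries of Anonymous (2027):
$$B^\top B=\lambda_\perp I_M+\beta\mathbf 1\mathbf 1^\top\succ0,\qquad\alpha:=\frac{\eta\lambda_\perp^2}{M-1}.\tag{7}$$
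The iterates then satisfy $Z^h_t=d_{h,t}R$ and $d_{h,t+1}=d_{h,t}+\alpha\Lambda_h(d_t)$ (Lemma 1).

A law has *common pool sizes* if each head has the same pool size on all supported shapes that read it. Examples are any single shape, any law on trees with a given multiset of arities, and any law padded to a fixed length.

**Theorem 3 (Convergence from zero without labels).** *Assume (7) and run (5).*

*(i) If $W_h=0$, then $d_{h,t}=0$ for all $t$.*

*(ii) Suppose that $W>0$, the law has common pool sizes, and $0<\alpha\le1/(4N)$. Put*
$$A=\frac{1000\,rN^9}{\alpha W^3},\qquad T_0=\lceil2A(2N+\log A)\rceil.$$
*Then every $h\in\mathcal A$ satisfies*
$$e^{d_{h,t}}\ge\tfrac12\alpha W_h(t-T_0)\quad(t>T_0),\qquad\lim_{t\to\infty}\frac{e^{d_{h,t}}}{t}=\alpha W_h.\tag{8}$$

*(iii) For arbitrary pool sizes and $W>0$, (8) holds with $T_0=1$ whenever $\alpha\ge\Lambda_0^{-1}\log(10N^3/\sqrt W)$.*

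The proof is in Appendix C. Null witnesses thus determine both whether the routing is learned and its eventual speed.

**Constants and growth rates.** Fix $b\ge2$. Unpadded complete $b$-ary trees with $V$ nodes and height at least two have $W=\Theta(V^2)$ (Anonymous, 2027, Lemma 9). Taking $N=V$ and $\alpha=1/(4V)$ gives $T_0=O(V^5)$.

**Remark 1.** *Individual drives can be negative. On the complete binary tree of height two, take $d_1=\log4$ and the other margins zero. The ratios of head 1 are $6/5$, $6/5$ and $15/31$, so $\Lambda_1=\frac23(\frac25-\frac{16}{31})<0$. The proof therefore uses a potential shared by all heads.*

The conservation law holds for each instance, so it also applies without population symmetry. Fix $\tau\in(0,1)$. After a forward pass on one instance, update every candidate $v$ of every read $\sigma=(n,h)$ by
$$Z^h_{\operatorname{key}(v),\iota(n)}\leftarrow Z^h_{\operatorname{key}(v),\iota(n)}+\log\left(1-\tau+\tau\mu_{v,\sigma}/u_\sigma\right).\tag{9}$$
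This replaces the attention $s$ by $(1-\tau)s+\tau\tilde s$. If $B$ has full column rank, a change $\Delta Z^h$ is implemented by adding $(B^+)^\top\Delta Z^hB^+$ to $B^h$.

Let $H(Z)=\sum_{h,k}\log\sum_je^{-g^h_{jk}}$. This is the cross-entropy of the *correct* routing, which the algorithm never evaluates.

**Theorem 4 (Arbitrary data sequences).** *Let $B$ have full column rank. Run (9) from any initialization on any sequence of instances, with any injective identities. Then $H$ never increases.*

*Put $C=H(Z_0)/(\tau(1-\tau))$. Let $\nu^h_{jk}(T)$ count the rounds, among the first $T$, in which head $h$ has a witness with query identity $k$ and key $j$. Then, for $j\ne k$,*
$$g^h_{jk}(T)\ge g^h_{jk}(0)+\tau\,\nu^h_{jk}(T)-C-2\sqrt{NCT}.\tag{10}$$

*In particular, take $Z_0=0$, $\tau=1/2$, and independent samples from any law of Section 4.1 with $\omega:=W/(M(M-1))>0$. For $T\ge4096\,rNM\log M/\omega^2$, with probability at least $1-rM^2e^{-\omega T/8}$, all these gaps with $h\in\mathcal A$ are at least $\omega T/8$.*

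The proof is in Appendix D.

We now turn to (Q2). Call $\ell(z,y)$ a *supervised loss* if it is continuously differentiable where $z(y)>0$ and, on states with $0<z(y)<1$, satisfies
$$\frac{\partial\ell}{\partial z(y)}<0,\qquad\frac{\partial\ell}{\partial z(y')}\ge0\quad(y'\ne y).$$
Squared error, cross-entropy and negative accuracy $-z(y)$ all qualify.

**Theorem 5 (Three changes that break learning).** *Assume (7), with $M$ at least the size of the tree below. For each of the following changes to (5), there is an unpadded tree with $W>0$ on which, for every $\eta>0$, the margins of all child heads in $\mathcal A$ tend to $-\infty$.*

*(a) **Adding labels.** Minimize $\sum_n\ell(z_n,y_n)$ for any supervised loss, using full, stepwise or teacher-forced gradients. One task with 14 nodes and 7 symbols works for all these choices. Its loss $\frac12\sum_n\|z_n-\mathbf e_{y_n}\|^2$ always remains at least $27/32$.*

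*(b) **Backpropagating through earlier steps.** Use the full gradient of the survival loss.*

*(c) **Scoring only the root.** Minimize $-\log m_o$, using full or stepwise gradients.*

The proof is in Appendix E. Theorem 3 applies to all three trees. Part (a) includes the exact algorithm of Anonymous (2027). For stepwise cross-entropy, the failing and succeeding algorithms differ only in the term containing the label.

## 5 Generalization Analysis

Training never uses the symbols or truth tables, so it can be carried out over a one-symbol alphabet. The resulting attention works with the module (1) for any finite alphabet and function dictionary.

**Corollary 1.** *Let $g=\min_{h\in\mathcal A,\,j\ne k}g^h_{jk}$. Consider any unpadded test instance with $V'\le M$ nodes whose heads with nonsingleton pools lie in $\mathcal A$. Then*
$$\mathcal L_{\rm test}:=\tfrac12\sum_n\|z_n-\mathbf e_{y_n}\|^2\le4V'^5e^{-2g}.$$
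*If $g>0$, replacing softmax by hardmax makes every value exactly correct. The loss bound is at most $16V'^5/(\alpha W(t-T_0))^2$ under (8), and at most $4V'^5e^{-\omega T/4}$ on the event in Theorem 4.*

The proof is in Appendix F. For comparison, the supervised guarantee of Anonymous (2027) has order $1/t$ and requires the drive floor. Our faster rate comes from the logarithmic training loss.

## 6 Conclusion and Limitations

In the calibrated tree transformer, requiring every step to produce an answer suffices to learn the right answers, while supplying the right answers can prevent learning. Convergence in this model is therefore not, by itself, evidence that the content of the labels was needed.

The results depend on strict null propagation and a fixed semantic module. As in the original model, the topology and schedule are supplied, and only routing is learned. Theorem 3 uses population gradients and equicorrelated tokens, and we have not optimized its polynomial. We do not settle whether small steps of (5) converge on unpadded mixtures with unequal pool sizes. Theorems 2, 3(iii) and 4 cover those mixtures by other means.

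## A Proof of Theorem 1

By (2), the ratios of the reads at an internal node $v$ multiply to
$$m_v^{-1}\prod_{h\le a_v}m_{c_h(v)}.$$
Multiply this over the internal nodes in the subtree of $n$. Each of them other than $n$ occurs once in a numerator and once in a denominator. Leaves have mass one, so only $1/m_n$ remains.

Taking $n=o$ gives the first inequality of (4). For the second, choose $n$ attaining $L$. The numbers $\log\rho_\sigma$, $\sigma\in\mathcal R(n)$, sum to $L$. Append zeros until there are $2N$ numbers and apply Jensen's inequality. Reads outside $\mathcal R(n)$ contribute nonnegative terms. ∎

## B Exact Reduction and Proof of Theorem 2

The first lemma is the reduction of Anonymous (2027, Theorem 2), in a form that covers all the updates used here.

**Lemma 1.** *Suppose $Z^h=d_hR$ for all $h$. For (5) or any of its variants in Theorem 5, let $\gamma_{v,\sigma}$ be minus the derivative of the loss with respect to the logit of $v$ in $\sigma$. Put $\Lambda_h=\mathbb E\sum_{\sigma\in\mathcal R_h}\gamma_{c(\sigma),\sigma}$. The expected increment of $B^h$ is $\eta\Lambda_h\Sigma_B$. Under (7), the next table is $(d_h+\alpha\Lambda_h)R$.*

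*Proof.* At these tables, the attention weights and hence the $\gamma_{v,\sigma}$ do not depend on the identities. Shift invariance of softmax gives $\sum_v\gamma_{v,\sigma}=0$. The increment from one instance is
$$\eta\sum_{\sigma=(n,h)\in\mathcal R_h}\sum_v\gamma_{v,\sigma}\,b_{\operatorname{key}(v)}b_{\iota(n)}^\top.$$
The outer product has mean $BB^\top/M$ for the correct source. It has mean $B(\mathbf 1\mathbf 1^\top-I)B^\top/(M(M-1))$ for every other candidate. The difference is $\Sigma_B$, which proves the first claim. Under (7), $B^\top\Sigma_BB=\lambda_\perp^2R/(M-1)$. ∎

**A balance identity.** Fix a shape that reads head $h$. Let $N_h$ be the pool size, $n_h=|\mathcal R_h|$, and $S=\sum_{\sigma\in\mathcal R_h}\mu_\sigma$. The $n_h$ correct sources are distinct, and the other $N_h-n_h$ candidates are null for every read. Therefore
$$\sum_v\mu_{v,\sigma}=S-\sum_{\substack{\sigma'\in\mathcal R_h\\c(\sigma')\text{ null for }\sigma}}\mu_{\sigma'}.\tag{11}$$

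**Proof of Theorem 2.** Let $d_h=0$, with the other margins arbitrary. Then $p_\sigma=1/N_h$, and (11) gives
$$\sum_{\sigma\in\mathcal R_h}p_\sigma(\rho_\sigma-1)=\sum_{\sigma\in\mathcal R_h}\frac{\mu_\sigma}{\sum_v\mu_{v,\sigma}}-\frac{n_h}{N_h}\ge1-\frac{n_h}{N_h}\ge0.\tag{12}$$
Both inequalities are equalities exactly when the shape has no witness for $h$. If half the pool is blank, then $n_h/N_h\le1/2$. Taking expectations proves the assertions about $\Lambda_h(0)$.

Since $\sum_v|\tilde s_{v,\sigma}-s_{v,\sigma}|\le2$, the update direction $Q^h$ from one sample has operator norm at most $2N$. Hence $(b_k-b_j)^\top Q^hb_k\in[-4N,4N]$. By Lemma 1, its mean is at least $\Lambda_0\kappa$ for $h\in\mathcal A$ and $j\ne k$.

By Hoeffding's inequality, its sample average is below $\Lambda_0\kappa/2$ with probability at most $\exp(-K\Lambda_0^2\kappa^2/(128N^2))$. The new gap is $\eta$ times that average. A union bound over $(h,j,k)$ finishes the proof. ∎

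## C Proof of Theorem 3

Part (i) follows from Lemma 1 and the equality case of (12). We prove (ii) in four steps.

**Step 1: a shared potential.** For $h\in\mathcal A$, let $N_h$ be the common pool size. Every read of this head has the same correct weight $p=e^{d_h}/(e^{d_h}+N_h-1)$. Define
$$\varphi_h(x)=x-(N_h-1)e^{-x},$$
$$X_h=\mathbb E\sum_{\sigma\in\mathcal R_h}(\rho_\sigma-1),\qquad\Omega_h=\mathbb E\sum_{\sigma\in\mathcal R_h}(\rho_\sigma-1-\log\rho_\sigma).$$
The margin increment is $\xi=\alpha pX_h$. Since $|p(\rho_\sigma-1)|\le1$, we have $|\xi|\le\alpha N\le1/4$, and so $1-e^{-\xi}\ge\xi-\xi^2$. It follows that
$$\varphi_h(d_h+\xi)-\varphi_h(d_h)=\xi+\frac{1-p}{p}(1-e^{-\xi})\ge\frac{\xi-\xi^2}{p}=\alpha X_h-\alpha^2pX_h^2.$$

For $0<\rho\le1/p$,
$$\rho-1-\log\rho=\int_1^\rho\frac{x-1}{x}\,dx\ge\frac{(\rho-1)^2}{2\max\{1,\rho\}}\ge\frac p2(\rho-1)^2.$$
Cauchy–Schwarz now gives $pX_h^2\le2N\Omega_h$. Thus $\varphi_h$ increases by at least $\alpha(X_h-\Omega_h/2)$.

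Reads of heads outside $\mathcal A$ have ratio one. Applying (4) with $\psi(x)=e^x-1-x$, which is at least $x^2/2$ for $x\ge0$, gives
$$\sum_{h\in\mathcal A}X_h\ge\sum_{h\in\mathcal A}\Omega_h\ge\frac{\mathbb EL^2}{4N}.$$
Consequently $\Phi_t=\sum_{h\in\mathcal A}\varphi_h(d_{h,t})$ satisfies
$$\Phi_{t+1}-\Phi_t\ge\frac{\alpha}{8N}\,\mathbb EL_t^2.\tag{13}$$

**Step 2: the potential grows slowly.** We have $\xi\le\alpha N(1-p)\le\frac14\min\{1,Ne^{-d_h}\}$. Hence $e^{d_h}$ increases by at most $N/2$ per step, and $d_{h,T}\le\log(NT)$ for $T\ge1$. This gives $\varphi_h(d_{h,T})-\varphi_h(0)\le2N+\log T$. Summing (13),
$$\sum_{t<T}\mathbb EL_t^2\le\frac{8rN}{\alpha}(2N+\log T).\tag{14}$$

**Step 3: all margins become large together.** Put $Y=10N^3/\sqrt W$. Since $W\le N^2$, we have $Y\ge10N^2$. Suppose that $e^{d_h}<Y$ for some $h\in\mathcal A$. Each wrong candidate of this head then has weight
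$$s=\frac1{e^{d_h}+N_h-1}\ge\frac{\sqrt W}{11N^3}.$$

Let $U_\sigma$ count the null candidates of $\sigma=(n,h)$, and put $U=\sum_{\sigma\in\mathcal R_h}U_\sigma$, so that $\mathbb EU=W_h$. By (2),
$$L\ge1-m_n\ge1-u_\sigma\ge sU_\sigma.$$
Thus $L\ge sU/N$, and Jensen's inequality gives $\mathbb EL^2\ge W^3/(121N^8)$.

If such a head exists at every time $t<T$, then (14) implies $T\le A(2N+\log T)$. Since $\log T<T/(2A)+\log A$, this forces $T<2A(2N+\log A)$. So at some time $t<T_0$, all $h\in\mathcal A$ satisfy $e^{d_{h,t}}\ge Y$.

**Step 4: large margins keep growing.** This step does not use common pool sizes or the bound on $\alpha$. Assume $e^{d_h}\ge Y$ for all $h\in\mathcal A$, and put
$$\zeta=2N^2\max_{h\in\mathcal A}e^{-d_h}\le\frac{\sqrt W}{5N}\le\frac15.$$
Every read has $p_\sigma\ge1-\zeta/(2N)$. By (2) and (3), all $m_n$, $\mu_\sigma$ and $u_\sigma$ lie in $[1-\zeta,1]$.

Fix $h\in\mathcal A$ and a shape that reads it. Put $s=1/(e^{d_h}+N_h-1)$ and $p=e^{d_h}s$. Then
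$$\mu_\sigma-u_\sigma=s\sum_v(\mu_\sigma-\mu_{v,\sigma})\in[-sN\zeta,\ s(U_\sigma+N\zeta)].$$
By (11),
$$\sum_{\sigma\in\mathcal R_h}(\mu_\sigma-u_\sigma)=s\Big[(N_h-n_h)S+\sum_\sigma\ \sum_{\sigma':\,c(\sigma')\text{ null for }\sigma}\mu_{\sigma'}\Big]\ge s(1-\zeta)U.$$
The inequality holds because, after expanding $S$, the bracket is a sum of exactly $U$ terms of the form $\mu_{\sigma'}$.

Next write $\rho_\sigma-1=(\mu_\sigma-u_\sigma)\big(1+\frac{1-u_\sigma}{u_\sigma}\big)$, where $0\le\frac{1-u_\sigma}{u_\sigma}\le\frac\zeta{1-\zeta}$. The last two displays give
$$s\Big[(1-\zeta)U-\frac{N^2\zeta^2}{1-\zeta}\Big]\le\sum_{\sigma\in\mathcal R_h}(\rho_\sigma-1)\le s\,\frac{U+N^2\zeta}{1-\zeta}.$$
Multiply by $e^{d_h}p$, use $e^{d_h}ps=p^2\in[1-\zeta,1]$, and average over shapes:
$$(1-\zeta)^2W_h-\frac{N^2\zeta^2}{1-\zeta}\le e^{d_h}\Lambda_h\le\frac{W_h+N^2\zeta}{1-\zeta}.\tag{15}$$

The left side is at least $\frac{16}{25}W_h-\frac1{20}W\ge\frac12W_h$. Therefore
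$$e^{d_{h,t+1}}\ge e^{d_{h,t}}(1+\alpha\Lambda_h)\ge e^{d_{h,t}}+\alpha W_h/2.$$
The region is thus invariant, and the first assertion of (8) follows.

In particular $\zeta\to0$, so (15) gives $e^{d_h}\Lambda_h\to W_h$ and $\Lambda_h\to0$. The increments $e^{d_h}(e^{\alpha\Lambda_h}-1)$ tend to $\alpha W_h$. This proves the limit in (8).

For (iii), the first step gives $d_{h,1}\ge\alpha\Lambda_0\ge\log Y$, and Step 4 applies. ∎

## D Proof of Theorem 4

**Decrease of $H$.** In one round, each column of each table is used by at most one read. Since $\sum_vs_{v,\sigma}\mu_{v,\sigma}/u_\sigma=1$, update (9) preserves the sum of $e^{Z^h_{jk}}$ over the keys $j$ in that read's pool. It therefore preserves the sum over the whole column. Hence
$$H(Z_t)-H(Z_{t+1})=\sum_\sigma\log(1-\tau+\tau\rho_\sigma)=\tau\sum_\sigma\log\rho_\sigma+\sum_\sigma\psi(\log\rho_\sigma),$$
where $\psi(x)=\log(1-\tau+\tau e^x)-\tau x$. This function is convex with $\psi(0)=\psi'(0)=0$. By (4), the decrease is at least $2N\psi(L_t/(2N))\ge0$.

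**Cumulative loss of mass.** For $x\ge0$ we have $\psi''(x)\ge\tau(1-\tau)e^{-x}$. Integrating twice and using $e^{-x}\ge(2-x)/(2+x)$ gives
$$\psi(x)\ge\tau(1-\tau)\frac{x^2}{2+x}.$$
Put $S_T=\sum_{t<T}L_t$. Since $H\ge0$, summation and Jensen's inequality give
$$H(Z_0)\ge2NT\,\psi\!\left(\frac{S_T}{2NT}\right)\ge\tau(1-\tau)\frac{S_T^2}{4NT+S_T}.$$
Solving the quadratic inequality yields $S_T\le C+2\sqrt{NCT}$.

**Individual gaps.** A gap $g^h_{jk}$ changes only when some read $\sigma$ uses column $k$ of head $h$. If a candidate $v$ has key $j$, the change is
$$\log\frac{(1-\tau)u_\sigma+\tau\mu_\sigma}{(1-\tau)u_\sigma+\tau\mu_{v,\sigma}}.$$
If no candidate has key $j$, the denominator is $u_\sigma$ instead.

The numerator is at least $e^{-L_t}$. The denominator is at most one, and it is at most $1-\tau\le e^{-\tau}$ when $v$ is null. Summing over rounds gives $g^h_{jk}(T)\ge g^h_{jk}(0)+\tau\nu^h_{jk}(T)-S_T$, which proves (10).

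**Independent samples.** Each witness receives the identities $(j,k)$ with probability $1/(M(M-1))$. For distinct witnesses of one head, these events are disjoint. So for $h\in\mathcal A$, the count $\nu^h_{jk}(T)$ is binomial with success probability $W_h/(M(M-1))\ge\omega$. In particular $\omega\le1$.

By the Chernoff and union bounds, all these counts are at least $\omega T/2$ with the stated probability. Here $C=4rM\log M$, so the condition on $T$ reads $T\ge1024NC/\omega^2$. It makes both $C$ and $2\sqrt{NCT}$ at most $\omega T/16$. Then (10) gives gaps of at least $\omega T/8$. ∎

## E Proof of Theorem 5

Lemma 1 reduces each algorithm to margin dynamics. Let $p_h$ and $s_h$ be the weights that head $h$ gives to the correct candidate and to each wrong candidate. Consider the region where $p_h\le s_h$ for all child heads in $\mathcal A$, with the function margin arbitrary. It contains the initialization.

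In each example we show that, throughout this region, the derivative of the loss in each such $p_h$ is at least a constant $c>0$. Then
$$d_{h,t+1}\le d_{h,t}-\alpha c\,p_h(1-p_h).$$
The region is therefore invariant at every step size, and the decreasing margins cannot have finite limits. The formulas below are symmetric in these heads, so it suffices to compute $\partial=\partial/\partial p_1$.

In all three trees, the height-one node in slot $h$ is null for height-one reads, and leaves are null for the function head. Thus $W>0$.

### E.1 Adding Labels

The alphabet is $\{1,2,3,1',2',3',\star\}$. The root has four children: $w_1,w_2,w_3$ and a leaf holding $1$. Node $w_i$ has three leaves, each holding $i$.

Every $w_i$ applies the same gate $f$:

- On $(i,i,i)$ with $i\in\{1,2,3\}$, it returns $i'$.
- On a triple from $\{1,2,3\}$ with exactly two distinct entries, it returns the missing symbol, primed.
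- Otherwise it returns $\star$.

The root returns $1$ if all or none of its first three arguments lie in $\{1,2,3\}$, and returns $2$ otherwise. Thus $y_{w_i}=i'$ and $y_o=1$.

Head 4 has a singleton pool. For $h\le3$, we have $s_h=(1-p_h)/3$ and $p_h\le1/4\le s_h$. The function head at $w_i$ gives $f$ the weight $\phi=p_r+2s_r\in[2/13,1]$.

**The lower nodes.** By (1), for $j\ne i$,
$$\begin{aligned}
z_{w_i}(i')&=\phi\,(p_1p_2p_3+6s_1s_2s_3),\\
z_{w_i}(j')&=\phi\Big(\prod_{h\le3}(p_h+s_h)-p_1p_2p_3\Big),\\
z_{w_i}(\star)&=2\phi\,(p_1s_2s_3+s_1p_2s_3+s_1s_2p_3).
\end{aligned}$$
All other coordinates vanish. Differentiating,
$$\begin{aligned}
\partial z_{w_i}(i')&=\phi\,(p_2p_3-2s_2s_3)\le-1/104,\\
\partial z_{w_i}(j')&=\phi\big(\tfrac23(p_2+s_2)(p_3+s_3)-p_2p_3\big)\ge0,\\
\partial z_{w_i}(\star)&=2\phi\big(s_2s_3-\tfrac13p_2s_3-\tfrac13s_2p_3\big)\ge0.
\end{aligned}$$
Also $z_{w_i}(i')\in[1/100,1/4]$. By compactness, the derivative of $\ell$ in the true coordinate is bounded above by a negative constant on these states. Each $w_i$ therefore contributes at least a positive constant to the derivative of the loss.

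**The root.** The nodes $w_i$ have common mass $m=\phi\prod_h(1-s_h)$, with $0\le\partial m\le1/3$. Put $\bar p_h=1-p_h\ge3/4$. Then
$$\begin{aligned}
z_o(1)&=p_r\,(\bar p_1\bar p_2\bar p_3+m^3p_1p_2p_3),\\
z_o(2)&=p_r\Big(\prod_{h\le3}(\bar p_h+mp_h)-\bar p_1\bar p_2\bar p_3-m^3p_1p_2p_3\Big).
\end{aligned}$$
First hold $m\in[0,1]$ fixed. Using $p_h\le\bar p_h/3$,
$$\partial z_o(1)\le p_r\big(-\tfrac9{16}+\tfrac1{16}\big),\qquad\partial z_o(2)\ge p_r\,m\,\bar p_2\bar p_3\big(1-\tfrac23-\tfrac19\big)\ge0.$$
This covers stepwise gradients. It also covers teacher forcing, where $m=1$.

Differentiating through $m$ adds at most $p_r/64$ to the first derivative. It adds a nonnegative amount to the second, since $z_o(2)$ is a polynomial in $m$ with nonnegative coefficients. In every case the root's contribution to the derivative of the loss is nonnegative.

Finally, the three lower nodes keep the half-squared loss at least $\frac32(\frac34)^2=\frac{27}{32}$.

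### E.2 Backpropagating Through Earlier Steps

The root has 21 children. The first twenty are leaves. The last, $w$, is the root of a complete 20-ary tree of height two.

Head 21 has a singleton pool. Each head $h\le20$ has 22 candidates, exactly one of which is internal. Thus $s_h=(1-p_h)/21\in[1/22,1/21]$. With $\phi=p_r+20s_r$, the twenty height-one nodes have mass
$$m=\phi\prod_{h\le20}(1-s_h)\le(21/22)^{20}<2/5.$$
The remaining masses are
$$m_w=\phi\prod_{h\le20}\big(1-p_h(1-m)\big),\qquad m_o=p_r\,m_w\prod_{h\le20}\big(1-s_h(1-m)\big).$$

We have $\partial\log m=1/(21(1-s_1))\le1/20$. Also $p_h/(1-p_h)\le s_h/(1-s_h)\le1/20$. Hence
$$\partial\,(20\log m+\log m_w+\log m_o)\le1-2(1-m)+\frac{1-m}{20}+\frac{3m}{20}<-\frac1{10}.$$
The four terms come from the height-one nodes, the direct dependence of $m_w$ on $p_1$ (counted twice), the root's first slot, and the dependence of the two upper nodes on $m$. The survival loss thus has derivative greater than $1/10$.

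### E.3 Scoring Only the Root

Take the complete binary tree of height two, so that $p_1,p_2\le1/3$. With $\phi=p_r+2s_r$, the lower nodes have mass $m=\phi(1+p_1)(1+p_2)/4\le4/9$, and $0\le\partial m\le1/3$.

The root has mass $m_o=\phi u_1u_2$, where $u_h=1-p_h(1-m)\in[2/3,1]$. Therefore
$$\partial\log m_o=-\frac{1-m}{u_1}+\Big(\frac{p_1}{u_1}+\frac{p_2}{u_2}\Big)\partial m\le-\frac59+\frac13=-\frac29.$$
The stepwise derivative omits the nonnegative second term, so it satisfies the same bound. ∎

## F Proof of Corollary 1

This is the first-error estimate of Anonymous (2027, Appendix L). There are at most $2V'$ reads, and each has $1-p_\sigma\le V'e^{-g}$. By (3), $1-z_n(y_n)\le2V'^2e^{-g}$.

The other coordinates of $z_n$ are nonnegative and sum to at most $1-z_n(y_n)$. Hence $\frac12\|z_n-\mathbf e_{y_n}\|^2\le(1-z_n(y_n))^2$. Summing over the nodes proves the loss bound, and substituting the gaps from Theorems 3 and 4 gives the two rates.

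If $g>0$, hardmax gives $p_\sigma=1$ for every read, and (3) gives $z_n=\mathbf e_{y_n}$. ∎
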